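# A Mixture-of-Experts Layer Whose Gradient-Flow and Large-Scale Limits Do Not Commute

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2026) support hyperparameter transfer for Mixture-of-Experts (MoE) models with a dynamical mean-field theory (DMFT) of gradient flow, in which routers start at zero and random biases tell the experts apart. We show that this description can fail. Our example is one load-balanced top-$K$ block in their parameterization, with an odd activation and frozen embedding and readout, trained on two tokens by full-batch gradient descent with the hinge loss.

At a fixed step size and step count, large networks learn nothing, as the discrete-time DMFT predicts. Now let the expert size $N_e$ grow, with step size at most $c/\sqrt{N_e}$ and at least $\sqrt{N_e}/c$ experts. Then the loss drops by a constant within a training time independent of size. This holds for every sparsity $\kappa\le1/2$ and every atomless bias law of finite variance. For $\kappa=1/2$, Gaussian biases, and the expert count sent to infinity first, we prove that the exponent $1/2$ is sharp and compute the limit on both sides of it.

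## 1 Introduction

Hyperparameter (HP) transfer is usually justified by a limit theorem: if networks of all large sizes follow the same dynamics, a small one can be tuned in place of a large one. Jiang et al. (2026) derive such dynamics for MoE layers. They work with gradient flow and regard discrete time as a routine variant. Once the expert size $N_e$ diverges, the only random input to their expert-level equations is the initial bias. They leave non-asymptotic analysis and longer training open.

We ask how many steps this description can survive at a fixed total training time. Our contributions concern the single-block example of Section 3.

**The two limits do not commute.** With a fixed number of steps, the loss stays at its initial value as the network grows (Theorem 2). With at least $C\sqrt{N_e}$ steps and $C\sqrt{N_e}$ experts, it drops by a constant (Theorem 1). So the discrete-time theory has no vanishing error bound that is uniform in the step size.

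**Random biases do not close the theory.** At small steps, no deterministic function of the initial bias describes the experts (Corollary 1).

**A sharp exponent and the missing variable.** Take $\kappa=1/2$ and Gaussian biases, and send the expert count to infinity first. The transition then occurs at step size $N_e^{-1/2+o(1)}$. Below it, the limit involves one additional fair coin per expert (Theorem 3).

**A failure of transfer.** One learning rate works over an arbitrarily wide range of sizes, yet with the same step budget no fixed learning rate works in the limit (Corollary 2).

## 2 Related background

**Scaling limits.** For smooth two-layer networks, the errors from finite width and from finite step size add (Mei et al., 2019). Rigorous rates for dense residual networks are due to Chizat (2025), Chaintron et al. (2026a) and Gibson & Reisinger (2026). Chaintron et al. (2026b), whose Euclidean normalization we use, propose a formal MoE limit. Vankadara et al. (2026) derive DMFTs for several MoE regimes and note that experts can remain identical without a mechanism such as top-$K$ selection, noise or random biases. Our example has both top-$K$ selection and random biases, and the step size decides whether its experts separate.

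**Load balancing.** The bias update is that of Wang et al. (2024). Han & Zhong (2025) analyze it as a dual method for an assignment problem, a view we use in Step 1 of Appendix B.3. That small price increments resolve small preferences is familiar from auction algorithms (Bertsekas, 1988). Here the preferences are learned, and they vanish as the network grows.

**Symmetry breaking.** Mean-field dynamics can be trapped at a degenerate point (Abbe et al., 2022). Chen et al. (2022) and Kawata et al. (2025) prove specialization on clustered data, and Rastegar (2026) studies it locally for two experts. We need a specialization time that stays bounded as the differences between initial experts vanish, with no routing noise and no normalized gradients.

## 3 A two-token example

### 3.1 Model setup

We use the model of Appendix E of Jiang et al. (2026) at depth one. It has width $N$ and $E$ experts of size $N_e$, of which $K=\kappa E$ are active. The frozen embedding and readout are unit vectors $e,w\in\mathbb R^N$ with $|e\cdot w|\le1/2$. For a token $x\in\{+1,-1\}$,

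$$f(x)=x\,e\cdot w+\frac1E\sum_{k=1}^E a_k^x\,\sigma(x\,r_k\cdot e)\,\frac1{N_e}\sum_{j=1}^{N_e}(v_{kj}\cdot w)\,\phi(x\,u_{kj}\cdot e).$$

Here $\sigma$ is the sigmoid, and $a^x_k\in\{0,1\}$ marks the $K$ largest scores $\sigma(x\,r_k\cdot e)+b_k$, with ties broken by index. Initially $r_k=0$, $u_{kj},v_{kj}\sim\mathcal N(0,I_N)$, and the $b_k$ are i.i.d. All of these are independent. We assume throughout:

- $\phi$ is the identity, or is nonzero, odd and $C^2$ with $\phi,\phi',\phi''$ bounded (for example $\tanh$).
- $\kappa\in(0,1/2]$ is fixed.
- The bias law is fixed, atomless and of finite variance.

**Training.** Both tokens have label $1$, and $\mathcal L=\frac12\sum_x(1-f(x))_+$. Gradients treat $a^x_k$ as constants. The learning rates are $\eta EN_e$ for $u,v$ and $\eta E$ for $r$. For a fixed $\nu>0$, the biases follow

$$\Delta b_k=-\nu\eta(\ell_k-\kappa),\qquad \ell_k=\tfrac12(a_k^++a_k^-).\tag{1}$$

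Here $\Delta$ is the change over one step. Step $t$ corresponds to training time $\eta t$.

**Notation.** We write $[\cdot]$ for the average over experts and $\epsilon=N_e^{-1/2}$. An expert is *full*, *split* or *idle* if it serves two tokens, one or none. Put $z=u\cdot e$, $\zeta=v\cdot w$, $p=r\cdot e$ and $\psi(z,\zeta)=\zeta\phi(z)$, and

$$A_k=\frac1{N_e}\sum_j\psi(z_{kj},\zeta_{kj}),\quad s_k=\sigma(p_k)-\tfrac12,\quad d_k=\tfrac12(a^+_k-a^-_k),\quad m_k=d_k+2\ell_ks_k.$$

Token $x$ ranks the experts by $b_k+xs_k$. As long as $f(\pm1)<1$, and in particular while $[|A|]<1/2$,

$$\mathcal L=1-\tfrac12[mA],\qquad \Delta(z_{kj},\zeta_{kj})=\tfrac\eta2m_k\nabla\psi,\qquad \Delta p_k=\eta\ell_k\sigma'(p_k)A_k.\tag{2}$$

Let $\Phi_\theta$ be the flow of $\frac12\nabla\psi$, and let $G(\theta)=\mathbb E\,\psi(\Phi_\theta(z,\zeta))$ for standard Gaussian $(z,\zeta)$. For linear experts, $G=\sinh$.

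### 3.2 Main results

**Theorem 1 (small steps).** *There are $\tau,c>0$, depending only on $\phi,\kappa,\nu$ and the bias law, with the following property. Let $N_e\to\infty$ with $E\ge\sqrt{N_e}/c$. With probability tending to one, simultaneously for all $0<\eta\le c/\sqrt{N_e}$,*

$$\min_{\eta t\le\tau}\mathcal L_t\le1-c.$$

**Theorem 2 (fixed steps).** *Fix $\eta>0$ and $T$. As $E,N_e\to\infty$ at any relative rate, $\max_{t\le T}|\mathcal L_t-1|\to0$ in probability.*

For the third result, let $(\hat\theta,\hat p)$ start at $(0,0)$ and solve

$$\hat\theta'=\sigma(\hat p),\qquad \hat p'=\tfrac12\sigma'(\hat p)\,G(\hat\theta).\tag{3}$$

This describes an expert that serves one token only. With $b\sim\mathcal N(0,1)$, define

$$F(\tau)=\tfrac12\,\mathbb E\big[\sigma(\hat p(\tau_b))\,G(\hat\theta(\tau_b))\big],\qquad \tau_b=(\tau-2|b|/\nu)_+.$$

The function $F$ is strictly increasing and $F(0)=0$.

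**Theorem 3 (sharp exponent).** *Let $\kappa=1/2$, $b_k(0)\sim\mathcal N(0,1)$ and $\eta=N_e^{-a}$. Send $E\to\infty$ and then $N_e\to\infty$. In probability, uniformly over $\eta t\le\tau$:*

1. *If $0<a<1/2$, then $\mathcal L_t\to1$, for every fixed $\tau$.*
2. *If $a>1/2$, then $\mathcal L_t-(1-F(\eta t))\to0$, for every fixed $\tau$ with $F(\tau)<1/2$.*

The restriction on $\tau$ in part 2 keeps the hinge loss in its linear range.

### 3.3 Why the step size matters

Here is the heuristic picture. The gradients of the two tokens nearly cancel on a full expert, so $A_k$ and $s_k$ stay of order $\epsilon$. Meanwhile, (1) pulls the biases together until they differ by about $\eta$.

If $\eta\gg\epsilon$, the remaining bias differences still decide the routing, and both tokens choose the same experts. If $\eta\ll\epsilon$, the $s_k$ decide it, however small they are. Experts then split, and a split expert has a gradient of order one.

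The difficulty is that the routing may change at every step, so the experts might simply take turns. We rule this out by comparing experts in pairs, which avoids tracking the thresholds.

## 4 Consequences for dynamical mean field theory

In our example, the DMFT replaces $A_k$ by $G(\theta_k)$, where $\Delta\theta_k=\eta m_k$ and $\theta_k(0)=0$. If $\theta=p=0$, the two tokens have the same atomless scores, so $d=0$ and only the biases move. The discrete-time DMFT therefore predicts $\mathcal L\equiv1$ at every step size, and Theorem 2 confirms this. Theorem 1 allows $\eta\to0$ at a fixed size, so the opposite order of limits gives a different answer.

No convention for ties repairs this, if an expert is to remain a function of its initial bias.

**Corollary 1.** *In the setting of Theorem 1, take any deterministic admissible $\eta$ and any deterministic function $\hat A(b,t)$. Both may depend on the sizes. With probability at least $1/2-o(1)$,*

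$$\max_{\eta t\le\tau}\big[\,|A_k(t)-\hat A(b_k(0),t)|\,\big]\ge c.$$

*Proof.* Appendix B.4 gives a step at which $[|A|]\ge c$, with $[|A|]<1/2$ until then. Negating every initial $v_{kj}$ preserves the initial law and the biases. Under (1)–(2), it negates $A$ and $p$ and exchanges the tokens. By the triangle inequality, one of these two runs is at distance at least $c$ from $\hat A$. ∎

In Theorem 3, the missing variable is the sign of $A_k(0)$. It determines which token the expert eventually serves, although $A_k(0)\to0$.

**Corollary 2.** *There are $N_0$ and $c'>0$ such that the following holds for every step budget $T$. With $\eta=\tau/T$, each network with $N_0\le N_e\le c'T^2$ and $E\ge\sqrt{N_e}/c$ reaches loss $1-c$ within $T$ steps, with probability at least $0.99$. For every fixed $\eta$, the probability of doing so tends to zero as $E,N_e\to\infty$.*

This follows directly from Theorems 1 and 2. Since $N$ is arbitrary, we may hold $N_e/N$ fixed. Then $N/(N_eE)\to0$, which is the regime that Jiang et al. identify as universal.

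## 5 Conclusions and future directions

For load-balanced top-$K$ layers, the product $\eta\sqrt{N_e}$ can decide the limiting dynamics. Our results have the following limitations.

1. The example uses one block, exactly symmetric data, full batches and the linear part of the hinge loss. It limits general theorems and does not contradict the language-model experiments of Jiang et al. Depth, minibatch noise and Adam are not treated.
2. Sharpness and the explicit limit are proved only in the setting of Theorem 3. For other sparsities, or for $E$ polynomial in $N_e$, the DMFT might fail sooner.
3. The critical window $\eta\asymp N_e^{-1/2}$ is not described.

## A One clock per expert

Fix a horizon $\tau$ and let $T=\lfloor\tau/\eta\rfloor$. We analyze the recursion (1)–(2) up to step $T$, and check afterwards that the loss is linear on the steps we use. Define each expert's *clock* by $\theta(0)=0$ and $\Delta\theta=\eta m$. Then $|\Delta\theta|\le\eta\min(1,2\ell)$. Constants $c,C$ may depend on $\tau,\phi,\kappa,\nu$ and the bias law.

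**Lemma 1.** *The function $G$ is odd and $C^2$, with $G'>0$. Let $\xi_k=A_k(0)/\epsilon$. There are i.i.d. variables $H_k\ge1+|\xi_k|$, each a function of that expert's initial neurons, with every moment bounded uniformly in $N_e$, such that for any routing and all $t\le T$,*

$$|A_k-G(\theta_k)-\epsilon\xi_k|\le H_k\Big(\epsilon|\theta_k|+\sum_{t'<t}(\Delta\theta_k)^2\Big).\tag{4}$$

*Proof.* Each neuron follows an Euler scheme for $\Phi$, with signed steps $\Delta\theta$ of total length at most $\tau$. For linear $\phi$, the vector field is linear. For bounded $\phi$, both the scheme and the flow stay in the strip $|\zeta|\le|\zeta_0|+C$, where $\nabla\psi$ and $\nabla^2\psi$ are $O(1+|\zeta_0|)$.

In both cases, Gronwall's inequality bounds the Euler error in $\psi$ by $W\sum(\Delta\theta)^2$, where $W=e^{C(1+|z_0|+|\zeta_0|)}$. The first two $\theta$-derivatives of $\psi\circ\Phi_\theta$ are also bounded by $W$. Thus $G\in C^2$ and $G'=\frac12\mathbb E|\nabla\psi\circ\Phi_\theta|^2>0$. Reflecting $\zeta$ shows that $G$ is odd.

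Set $g_k(\theta)=\epsilon\sum_j\big(\psi(\Phi_\theta(z_{kj}(0),\zeta_{kj}(0)))-G(\theta)\big)$, so that $g_k(0)=\xi_k$. We have
$$\sup_{|\theta|\le\tau}|g_k'|\le|g_k'(0)|+\int_{-\tau}^\tau|g_k''|.$$
The right side has bounded moments, because $g_k'$ and $g_k''$ are normalized sums of centered i.i.d. variables with all moments. Take $H_k=1+|\xi_k|+\sup|g_k'|+N_e^{-1}\sum_jW_{kj}$. ∎

In particular, $|A_k|\le CH_k$. By the central limit theorem, $\xi_k$ converges in law to a nondegenerate Gaussian.

Given $\delta\in(0,1/2)$, call an expert *regular* if $H\le\epsilon^{-\delta}$. Regularity is independent of the initial bias. The probability $\pi$ of being irregular decays faster than any power of $\epsilon$.

**Lemma 2.** *For large $N_e$, a regular expert that was never split before step $t\le T$ has $|s_t|,|A_t|\le s_\star:=C\epsilon^{1-\delta}$.*

*Proof.* Such an expert has $|\Delta\theta|\le2\eta|s|$ and $|\Delta s|\le\eta|A|$. Let $M_t=\max_{t'\le t}(|s|+|\theta|)$. By (4), $|A_t|\le C(H\epsilon+M_t+HM_t^2)$. While $HM_t\le1$, Gronwall's inequality gives $M_{t+1}\le CH\epsilon$. Since $H^2\epsilon\to0$, this condition persists. ∎

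## B Proof of Theorem 1

Define, in this order,

$$\mu=\frac{G'(0)}{16\nu},\quad \omega=\frac1{4\mu},\quad \delta_0=\frac{\nu\kappa^4\omega}{2000},\quad C_0=\frac{\operatorname{Var}b+1}{\nu\kappa},\quad \tau=\omega+2+\frac{2C_0}{\delta_0}.$$

We then choose a small constant $R$, and finally take $N_e$ large. Constants $c,C$ in B.1–B.3 do not depend on $R$. Assume $\eta\le R^2\epsilon$ and $E\ge1/(R\epsilon)$, and put $\lambda=\sqrt R\,\epsilon$.

**The good event.** Choose $b'<b''<b'''$ whose upper tail probabilities are $3\kappa/4$, $\kappa/2$ and $\kappa/6$. Divide $(b'',b''']$ into at most $C/\lambda$ cells of length at most $\nu\lambda$. With probability tending to one, the following hold:

- $[H^4]\le C$.
- The empirical variance of the initial biases is at most $\operatorname{Var}b+1/2$.
- The three empirical tail masses are within $\kappa/100$ of their means.
- With $I$ ranging over intervals of length $R^{1/4}$,

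$$\sum_{\text{cells}}\ \max_I\ \#\{k:\ b_k(0)\in\text{cell},\ \xi_k\in I\}\le CR^{1/4}E.\tag{5}$$

The first three are laws of large numbers. For (5), condition on the biases and note that $\sup_I\mathbb P(\xi\in I)\le CR^{1/4}$. The empirical distribution function of $n$ i.i.d. samples deviates by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). So a cell holding $n_i$ experts contributes at most $CR^{1/4}n_i+Z_i$, with independent $Z_i$ satisfying $\mathbb EZ_i^2\le4n_i$. The sum of the $Z_i$ has mean at most $C\sqrt{E/\lambda}\le CR^{1/4}E$ and variance at most $4E$. Chebyshev's inequality gives (5).

This event does not involve $\eta$. The rest of the proof is deterministic.

**Quiet experts.** Suppose, for a contradiction, that

$$[\theta_t^2]\le R^4/\tau\quad\text{for all }t\le T.\tag{6}$$

Call an expert *quiet* if $H\le R^{-1/4}$ and $\max_t|\theta_t|\le R$. A clock that exceeds $R$ in absolute value has $\eta\sum_t\theta_t^2\ge R^3/8$. Hence all but $CRE$ experts are quiet. By (2) and (4), a quiet expert has $|A|,|s|\le CR$ and $|\Delta s|\le CR\eta$.

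Put $B=\nu^{-1}(\frac14-s^2)^2(G(\theta)+\epsilon\xi)$. Since $\sigma'(p)=\frac14-s^2$, a quiet expert satisfies

$$\Delta s/\nu=\eta\ell B+O(\eta R^{1/4}\lambda),\qquad |B|\le CR,\qquad \Delta B=\mu\eta d+O(R\eta).\tag{7}$$

### B.1 Pairs of experts

For quiet $k,l$, a bar denotes the mean over the pair. Define

$$\beta=\frac{b_k-b_l}\nu,\quad X=\frac{s_k-s_l}\nu,\quad V=\theta_k-\theta_l+\frac{\epsilon(\xi_k-\xi_l)}{G'(0)},\quad D=\eta(d_k-d_l).$$

Then $\Delta\beta=-\eta(\ell_k-\ell_l)$ and $B_k-B_l=\mu(1+O(R))V+O(R|X|+R^{1/4}\lambda)$. We use the identity $\ell_kB_k-\ell_lB_l=\bar\ell(B_k-B_l)+\bar B(\ell_k-\ell_l)$, and the same identity with $s$ in place of $B$. They give

$$\Delta X=\mu\eta\bar\ell(1+O(R))V-\bar B\Delta\beta+\eta\,O(R|X|+R^{1/4}\lambda),\tag{8}$$

$$\Delta V=D+2\nu\eta\bar\ell X-2\bar s\Delta\beta=D+O(R\eta).\tag{9}$$

Let $\chi=1$ if the two experts disagree on both tokens, and $\chi=0$ otherwise.

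**Lemma 3.** *Every step with $|X|\ge\eta$ is of one of two kinds:*

- *inner: $|\beta|\le|X|$ and $\operatorname{sgn}(X)D=|\Delta\beta|+\eta\chi$;*
- *outer: $|\beta|\ge|X|$ and $\Delta|\beta|=-|D|-\eta\chi$.*

*In both cases,*

$$\operatorname{sgn}(X)D\ge\Delta|\beta|+\eta\chi,\qquad |\beta_{t+1}|\le\max(|\beta_t|,|X_t|+\eta).\tag{10}$$

*Proof.* Assume $X>0$ and put $n^\pm=a_k^\pm-a_l^\pm$. Top-$K$ selection gives $n^\pm(\beta\pm X)\ge0$. Hence either $|\beta|\le X$ and $n^+\ge0\ge n^-$, or $|\beta|\ge X$ and $n^\pm\beta\ge0$ for both signs. Substitute into $D=\eta(n^+-n^-)/2$ and $\Delta\beta=-\eta(n^++n^-)/2$. In the second case $\beta$ does not overshoot zero, because $|\beta|\ge\eta$. ∎

The next lemma shows that a pair which has begun to separate keeps its order, even when the separation is microscopic.

**Lemma 4.** *Suppose $X\ge\max(\lambda,|\beta|)$ and $V\ge-\eta$ at step $t_0$. Then $X_t\ge X_{t_0}/2$ for $t_0\le t\le\min(T,t_0+\omega/\eta)$. If also $V\ge|\beta|$ at step $t_0$, this holds for all $t_0\le t\le T$.*

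*Proof.* Put $\iota=1$ in the first case and $\iota=0$ in the second. We show by induction that $X_t\ge M/2$, where $M=\max_{t_0\le t'\le t}X_{t'}$.

If this holds before step $t$, then $X\ge\lambda/2\ge\eta$ there, and (10) gives $|\beta|\le2M$ up to step $t$. Summation by parts bounds each partial sum of $\bar s\Delta\beta$ by $CRM$. Summing (9) and using (10) and $\eta\le RM$, we get

$$V-|\beta|\ge V_{t_0}-|\beta_{t_0}|-CRM\ge-(\iota+CR)M$$

at every step from $t_0$ to $t$.

Let $Y=X+\bar B\beta$, so that $|Y-X|\le CRM$. By (7), (8) and $|\bar d|\le\bar\ell$,

$$\Delta Y\ge\mu\eta\bar\ell\big((1+O(R))V-|\beta|\big)-C\eta R^{1/4}M\ge-\eta(\mu\iota+CR^{1/4})M.$$

Summing from the step at which $X=M$ gives $X_t\ge(1-\mu\iota\omega-CR^{1/4})M\ge M/2$. ∎

**Lemma 5.** *If $t_1<t_2\le T$ and $\eta(t_2-t_1)\le\omega$, then*

$$\eta\sum_{t_1\le t<t_2}\chi_t\le|\beta_{t_1}|+CR+2\eta\,\#\{t_1\le t<t_2:\ |X_t|<\lambda\}.$$

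*Proof.* Let $t_0$ be the first step of the window with $|X|\ge\max(\lambda,|\beta|)$ and $\operatorname{sgn}(X)V\ge-\eta$. If there is none, put $t_0=t_2$. We claim that before $t_0$,

$$\Delta(|V|+|\beta|)\le-\eta\chi+CR\eta+2\eta\,\mathbf 1_{|X|<\lambda}.$$

If $|X|<\lambda$, this follows from (9) and $|D|+|\Delta\beta|\le\eta$. Otherwise, on an outer step it follows from (9) and Lemma 3. On an inner step, $\operatorname{sgn}(X)V<-\eta$, so $|V+D|=|V|-|D|$, and Lemma 3 again gives the claim.

Since $|V|\le CR$, summation bounds $\eta\sum_{t_1\le t<t_0}\chi_t+|\beta_{t_0}|$ by the right side of the lemma.

From $t_0$ on, Lemma 4 shows that $X$ keeps its sign and $|X|\ge\eta$. Then (9) and (10) give $\eta\sum_{t_0\le t<t_2}\chi_t\le|\beta_{t_0}|+CR$. Adding the two bounds proves the lemma. ∎

### B.2 The routers do not merge

Let $U$ be the set of quiet experts with $b_k(0)\in(b'',b''']$. Then $|U|\ge\kappa E/4$.

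**Lemma 6.** *For $1\le\eta t\le\tau$ and every real $y$, at most $CR^{1/4}E$ experts $k\in U$ satisfy $|s_k(t)/\nu-y|<\lambda$.*

*Proof.* Let $\tau_0=\min(1,(b''-b')/(2\nu))$. Until time $\tau_0$, a member of $U$ outranks every quiet expert whose initial bias is at most $b'$. Fewer than $K$ experts are not of that kind, so every member of $U$ is full until then.

Take $k,l\in U$ in one cell, with $\xi_k-\xi_l\ge R^{1/4}$. Until time $\tau_0$ we have $D=\Delta\beta=0$, $\bar\ell=1$ and $|\beta|\le\lambda$. Also $X_0=0$ and $V_0\ge cR^{-1/4}\lambda$. By induction, (8) and (9) give

$$V_t\ge V_0,\qquad X_{t+1}\ge(1-CR\eta)X_t+\eta\mu V_0/4.$$

At step $\lfloor\tau_0/\eta\rfloor$ we therefore have $X\ge cV_0>4\lambda$ and $V\ge|\beta|$. By Lemma 4, $X>2\lambda$ from then on.

Within each cell, the experts counted in the lemma thus have their $\xi_k$ in an interval of length $R^{1/4}$. Now apply (5). ∎

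### B.3 Counting disagreements

**Step 1: the biases become close.** The mean bias is conserved, so put $\tilde b=b-[b]$. The vector $a^x$ maximizes $[a(b+xs)]$ over $a\in[0,1]^E$ with $[a]=\kappa$. Compare it with $a=\kappa+\frac\kappa2(\operatorname{sgn}\tilde b-[\operatorname{sgn}\tilde b])$ and average over $x$. This gives

$$[(\ell-\kappa)\tilde b]\ge\tfrac\kappa2[|\tilde b|]-[|s|].$$

We have $[|s|]\le CR$ and $\Delta[\tilde b^2]\le-2\nu\eta[(\ell-\kappa)\tilde b]+\nu^2\eta^2$. Summing yields $\eta\sum_{t<T}[|\tilde b_t|]\le C_0$. By averaging and the choice of $\tau$, there are $t_1\ge1/\eta$ and $t_2=t_1+\lfloor\omega/\eta\rfloor<T$ with

$$[|\tilde b_{t_1}|]+[|\tilde b_{t_2}|]\le\delta_0.$$

On this window, define

$$S=\frac\eta{E^2}\sum_{t_1\le t<t_2}\ \sum_{k\in U}\ \sum_{l=1}^E\chi_{kl}(t).$$

**Step 2: an upper bound.** Apply Lemmas 5 and 6 when $l$ is quiet, and use $\chi\le1$ otherwise. This gives

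$$S\le2\delta_0/\nu+CR^{1/4}=\kappa^4\omega/1000+CR^{1/4}.$$

**Step 3: a lower bound.** Let $\rho_tE$ be the number of non-idle members of $U$. Summing (1) over the window gives

$$\eta\sum_t\rho_t\ge\frac\eta E\sum_t\sum_{k\in U}\ell_k\ge\frac{\kappa^2\omega}8-\frac{\delta_0}\nu\ge\frac{\kappa^2\omega}{16}.$$

Each token uses exactly $K\le E/2$ experts. So the two kinds of split experts are equally numerous, and there are at least as many idle experts as full ones. Consequently, a non-idle expert disagrees on both tokens with at least as many experts as share its own pattern. There are three non-idle patterns, so Cauchy–Schwarz, applied twice, gives

$$S\ge\frac\eta3\sum_t\rho_t^2\ge\frac{\kappa^4\omega}{768}.$$

For small $R$ this contradicts Step 2. Hence (6) is false.

### B.4 From clocks to the loss

Let $t_*\le T$ be the first step at which (6) fails. Up to that step, (4) gives $[|A|]\le CR^2+o(1)<1/2$, so (2) is the actual training dynamics. At step $t_*$ it gives $[|A|]\ge c[|\theta|]-o(1)\ge cR^4$, which we used in Corollary 1. Finally,

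$$2\eta\sum_{t<t_*}(1-\mathcal L_t)=\sum_{t<t_*}[A\,\Delta\theta]=\Big[\int_0^{\theta_{t_*}}G\Big]+o(1)\ge cR^4.$$

The error terms are uniform in $\eta$. Since $\eta t_*\le\tau$, some step has $1-\mathcal L_t\ge cR^4/(2\tau)$. ∎

## C Proof of Theorem 2

Take $\delta=1/4$. Let $S_t$ be the set of experts that are irregular or were split before step $t$. Let $\mathcal B$ be the $K$ experts with the largest current biases. Let $J$ be the experts whose bias is within $2s_\star$ of the $K$-th largest.

Fix a token. If some member of $\mathcal B\setminus(S_t\cup J)$ is inactive, then by Lemma 2 no expert outside $\mathcal B\cup S_t$ is active. Otherwise all inactive members of $\mathcal B$ lie in $S_t\cup J$. Either way, the active set differs from $\mathcal B$ in at most $2(|S_t|+|J|)$ places. Hence $|S_{t+1}|\le5|S_t|+4|J|$.

The shift $b_k(t)-b_k(0)$ takes at most $2t+1$ values, and the bias law is atomless. The Glivenko–Cantelli theorem therefore gives $|J|/E\to0$. By induction, $|S_T|/E\to0$ in probability. It follows that

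$$\max_{t\le T}[|A_t|]\le s_\star+C\sqrt{[H^2]\,|S_T|/E}\to0.$$

So the loss stays in its linear range and tends to $1$. ∎

## D Proof of Theorem 3

### D.1 Infinitely many experts

Consider one random expert that follows (1)–(2) with $a^x=\mathbf 1\{b+xs>q_t\}$, where the number $q_t$ is chosen so that $\mathbb P(a^+=1)=1/2$. Such a $q_t$ exists: given the neurons, the score is $b_0$ plus one of finitely many values, so it has no atoms.

Negating the $\zeta$'s shows that $(b,s)$ and $(b,-s)$ have the same law. Hence $\mathbb P(a^-=1)=1/2$ too, and for every $y$,

$$2\,\mathbb P(b+s>y)-1=\mathbb P(b-|s|>y)-\mathbb P(b+|s|\le y).\tag{11}$$

Fix $N_e$, and couple each of the $E$ experts to a copy of this process with the same initial data. Suppose $n_t$ routing histories have diverged before step $t$. Among the other experts, the true and copied active sets are upper sets of the same scores. They are therefore nested, and their sizes differ by at most $n_t+O_{\mathbb P}(\sqrt E)$. Thus $n_{T+1}=O_{\mathbb P}(\sqrt E)$. Since $|A|\le CH$, as $E\to\infty$,

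$$f_t(x)\to x\,e\cdot w+\tfrac12\mathbb E[m_tA_t]\quad\text{in probability}.$$

It remains to find the limit of $\frac12\mathbb E[mA]$. In both parts of the theorem it lies in $[0,1/2)$, so the loss stays linear. Put $h=\nu\eta/2$. The bias changes by $-h$, $0$ or $h$ according as the expert is full, split or idle.

**Lemma 7.** *Suppose $\epsilon^{-\delta}\eta\to0$. For a regular expert, $s$ and $\theta$ have the sign of $\xi$ or vanish, and $|s|$ and $|\theta|$ are nondecreasing. Moreover,*

$$\epsilon|\xi|+c|\theta|\le|A|\le C|\theta|+o(1),\qquad |\theta|\le C\sqrt{|s|}+\eta\ \text{ when }|s|\le1/4.$$

*The same holds for an expert that is kept full at every step.*

*Proof.* Take $\xi\ge0$; the other case is symmetric. The tokens share one threshold, so $s\ge0$ implies $\Delta\theta\ge0$. If this has held so far, then $\sum(\Delta\theta)^2\le\eta\theta$, and (4) gives the bounds on $A$. Hence $\Delta s\ge0$, which closes the induction.

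While $s\le1/4$, we have $\Delta p\ge c\eta\ell\theta\ge c\,\theta\Delta\theta$. Summing gives $\theta^2-\eta\theta\le Cs$. ∎

### D.2 The case $a<1/2$

Choose $\delta<\min(2a,\frac12-a)$ and put $Q=\epsilon^{1-2\delta}$, so that $s_\star\ll Q\ll h$. We prove by induction that $|q_t|\le Q$.

Write $b_t=o+hj_t$ with $|o|\le h/2$ and $j_t\in\mathbb Z$. The offset $o$ never changes, and $\mathbb Ej_t=0$. At step $t$, put

$$Z=\mathbf 1\{b-|s|>Q\}-\mathbf 1\{b+|s|\le Q\}.$$

By (11), the bound $q_t\le Q$ follows if $\mathbb E(Z-j_t)<0$. Irregular experts contribute $O(T\pi)$ to this expectation. We divide the regular ones into three classes.

*Class 1: $|o|>2Q$ or $|j_0|>t$.* These have always had $|b|>2Q$. By Lemma 2 they were never split, they obeyed $\Delta j=-\operatorname{sgn}b$, and $Z=\operatorname{sgn}b$. So $Z-j_t$ is odd in $b_0$, and the class contributes zero.

*Class 2: the others with $j_t\ne0$.* Such an expert reached $j=0$ at step $|j_0|$. It can leave that site only when $|s|\le|b-q|\le3Q$. By Lemma 7, $|A|$ is then vanishingly small, so $|s|\ll h$ at the next step and the expert returns at once. Hence $j_t=\pm1$ and $Z=j_t$. This class also contributes zero.

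*Class 3: the others with $j_t=0$.* An idle step changes only the bias. So a never-split expert with $j_t=0$ has $|s_t|=s^\circ$, the value of $|s|$ after $(t+j_0)/2$ full steps. This value does not depend on $o$. Let $\mathcal E_\pm$ be the event that the expert is regular, that $t-|j_0|$ is even and nonnegative, and that $Q+s^\circ<\pm o\le2Q$.

Since $|s|$ is nondecreasing, a member of this class with $Z=1$ was never split, so it lies in $\mathcal E_+$. For the same reason, an expert in $\mathcal E_-$ is never split, and it has $j_t=0$ and $Z=-1$. The Gaussian density is Lipschitz, so $|\mathbb P(\mathcal E_+)-\mathbb P(\mathcal E_-)|\le CTQ^2$.

Regular experts with $j_0=t$ and $o\in[-Q,0]$ also belong to this class and have $Z=-1$. They lie outside $\mathcal E_-$ and have probability at least $cQ$.

Altogether,
$$\mathbb E(Z-j_t)\le-cQ+CTQ^2+CT\pi<0,$$
because $TQ\to0$. The same argument at level $-Q$, with $\mathcal E_\pm$ exchanged and $o\in[0,Q]$ in the last event, gives $q_t\ge-Q$.

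Only irregular experts and those with $|o|\le2Q$ are therefore ever split. They have probability $O(Q/h)+\pi\to0$. Lemma 2 and $|A|\le CH$ give $\max_t\mathbb E|A_t|\to0$, which proves part 1.

### D.3 The case $a>1/2$

Take $\delta=1/4$, and now let $Q>0$ be a small fixed number.

By Lemma 7, a non-idle step of a regular expert with $|s|<2h$ increases $|s|$ by at least $c\eta\epsilon|\xi|$. Such steps therefore occupy a training time of at most

$$Y=\min\big(\tau,\ \eta+C\eta/(\epsilon|\xi|)\big).$$

This variable is independent of $b_0$, and $\mathbb EY\to0$.

**Step 1: $|q_t|\le Q$ for large $N_e$.** Suppose this first fails at step $t$, with $q_t>Q$. By (11),

$$\mathbb P(b_t-|s_t|>Q)\ge\mathbb P(b_t+|s_t|\le Q).\tag{12}$$

Consider a regular expert with $b_t-|s_t|>Q$. If it has always been full, then $b_0>Q+ht$. Otherwise, look at its last step that was not full. After a split step, $b-|s|\le Q$. After an idle step, $b-|s|\le Q+h-2|s|$. Each later full step lowers $b-|s|$ by at least $h$. So the expert was idle at step $t-1$, with $|s_t|<h$ and $b_t\in(Q,Q+h]$. Then $|b_t-b_0-ht|\le\nu Y$, so this case has probability $O(h+\mathbb EY)$. The left side of (12) is thus at most $\mathbb P(b_0>Q+ht)+o(1)$.

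The scores of regular experts move by at most $C_1\eta$ per step, for a constant $C_1\ge\nu/2$. Put $n=\lfloor Q/(2C_1\eta)\rfloor$. At each of the $n$ steps before $t$,
$$\mathbb P(b+s>Q/2)\ge1/2-\pi.$$
This is false at step $0$, so $t>n$. At each of these steps, the probability of serving a given token with a score at most $Q/2$ is at most $\pi$.

An expert with $b_0\le-Q-h(t-n)$ is idle until step $t-n$. Outside an event of probability $n\pi$, it stays idle until step $t$, with $s=0$ and $b<0$. The right side of (12) is thus at least $\mathbb P(b_0\le-Q-h(t-n))-o(1)$.

Since $hn\ge cQ$, the two bounds contradict (12). The case $q_t<-Q$ follows by exchanging full and idle. There, Lemma 2 shifts the last cutoff by $s_\star\to0$.

**Step 2: experts split soon after they reach the threshold.** Say that a regular expert *arrives* when first $|b|\le2Q$. Before that, by Lemma 2, its bias moves toward zero by $h$ per step. Afterwards $|b|\le2Q$ always.

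Say that it is *captured* once $|s|>3Q$. From then on it is always split. Between arrival and capture it is *waiting*. A split step increases $|\theta|$ by at least $\eta/2$. By Lemma 7, a waiting expert is therefore split for a total time of at most $C\sqrt Q$.

Take two independent experts. They wait together during an interval of steps, on which their biases differ by at most $4Q$. If one is full and the other idle, the difference shrinks by $2h$, unless the full one has $|s|<2h$. It can grow only in that exceptional case or when one of them is split, and by at most $2h$ per step. Hence the time during which one is full and the other idle is at most $C(\sqrt Q+Y+Y')$.

Let $\rho_t^+$ and $\rho_t^-$ be the probabilities of being waiting and full, and waiting and idle. Taking expectations gives
$$\eta\sum_t\rho_t^+\rho_t^-\le C\sqrt Q+o(1).$$
Full and idle experts have equal probability, both overall and among those yet to arrive. So $|\rho_t^+-\rho_t^-|\le\pi$. By Cauchy–Schwarz, the expected waiting time is at most $CQ^{1/4}+o(1)$.

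**Step 3: the limit.** An expert arrives at time $2|b_0|/\nu+O(Q)$. Up to capture, $|\theta|$, $|p|$ and $|A|$ are at most $C\sqrt Q+o(1)$. After capture, by (2) and (4), the pair $(|\theta|,|p|)$ follows an Euler scheme for (3) with vanishing error, and $mA=\sigma(|p|)\,|A|$. Stability of (3) now gives

$$\max_{t\le T}\Big|\tfrac12\mathbb E[m_tA_t]-F(\eta t)\Big|\le CQ^{1/4}+o(1).$$

Letting $Q\to0$ proves part 2. By Lemma 7, a captured expert serves the token $\operatorname{sgn}\xi$, which is a fair coin independent of its initial bias. ∎
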